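# Better Than Chance Is Enough: Learning Long Reasoning Chains from Weakly Judged Mistakes

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Relative Policy Optimization (GRPO) learns nothing from a group in which every response is wrong. Spectral Policy Optimization (SPO) (Chen et al., 2025) asks a judge to score such responses by how far they get before their first error. Its guarantee covers two steps, exact gradients and a flawless judge. We determine how good the judge must be. It suffices that, at each depth, the judge ranks the responses that are still correct above the others with an edge $\delta>0$ over chance. Its errors may be adversarial and may push individual steps in the wrong direction.

Under this condition, sampled SPO with position-based scores learns compositions of shared softmax skills in polynomial time, for every horizon, action space and group size. On a binary chain of length $H$ it needs $\widetilde O(H/\delta^2)$ comparisons, which is optimal among all algorithms up to a logarithm. With an exponentiated-gradient step, the same advantages learn any class of $N$ autoregressive policies over $K$ actions at rate $\delta^{-1}\sqrt{HK\log N/T}$, with no coverage assumption. The threshold is sharp: a judge that is worse than chance on a single pair of error positions can drive accuracy to zero on a task that GRPO solves.

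## 1. Introduction

Reinforcement learning with verifiable rewards is a standard way to train language models to reason (Shao et al., 2024; Guo et al., 2025). GRPO samples several responses to a prompt and moves toward those that score above the group mean. It therefore needs an occasional success. If a solution has $H$ steps and each fails with constant probability, the first success takes exponentially many samples.

Chen et al. (2025) proposed to learn from the failures in the meantime. In SPO, a judge locates the first error of each wrong response, and later errors earn higher scores. They proved that SPO improves on GRPO in a population model with two steps, two actions and two responses per group. The revised version of their paper leaves general horizons, general action spaces, and noisy or biased judges open.

The judge is the central difficulty. One score is applied to every step of a response, so the update at a step depends on how that response compares with responses that failed elsewhere. Suppose the judge is better than chance on every pair, but more reliable on some pairs than on others. Then the *expected* update at a step can favor the wrong action (Example 3.2), and larger batches do not help. When prompts reuse the same skills in different orders, one also cannot argue that early steps are learned first and later steps follow.

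We show that these harmful updates are always paid for. Weight the update at each step by the inverse probability of passing that step. The harm at one step then cancels against the gain at the step before it, and what remains is at least $\delta/2$ times the failure probability. Neither the horizon nor the probability of a complete solution enters this constant.

**Contribution.** We turn this cancellation into the following guarantees.

1. *A weak judge suffices.* The sampled SPO update learns shared softmax skills in polynomial time against an adaptive, non-monotone judge (Theorem 3.3). For monotone judges, we also allow solution paths that branch (Theorem 3.4).
2. *The principle extends beyond tabular policies.* An exponentiated-gradient version competes with the best of any $N$ policies, including when none is perfect (Theorem 3.5).
3. *The threshold and the rate are sharp.* For pairwise judges we give an if-and-only-if condition for learning, and a lower bound matching our binary rate up to a logarithm (Theorem 3.8 and Corollary 3.9).

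**Related works.** Exact step-level feedback is already known to remove the exponential dependence on the horizon. Mousavi-Hosseini & Erdogdu (2026) prove this for linear autoregressive models, using exact token-level rewards and a separate behavior policy. Liu et al. (2026) analyze a binary chain in which the correct prefix is identified exactly and rewarded. Barzilai et al. (2026) obtain polynomial time from outcome rewards when the correct action has a positive advantage at every step. Rad et al. (2026) find a better-than-chance threshold for noisy outcome verifiers in a mean-field bandit model. Our learner receives one unreliable score per response, and the correct action can have a negative advantage. To our knowledge, no guarantee polynomial in the horizon was known in this setting. Appendix B credits the techniques we borrow.

## 2. Preliminaries and Technical Background

**Reasoning tasks.** The *progress* $L\in\{0,\dots,H\}$ of a response is the number of steps before its first error. The response is correct if $L=H$. At iteration $t$, a prompt $\mathbf x_t$ is chosen, possibly as a function of the past. We write $\mathbb E_t$ and $\mathbb P_t$ for expectation and probability given the past and this prompt, and set

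$$S_h=\mathbb P_t(L\ge h),\qquad p_h=S_h/S_{h-1},\qquad \mathrm{err}_t=1-S_H .$$

For i.i.d. prompts, $\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t$ is the test error of a uniformly random iterate.

**Skill model.** There are $n$ skills. Skill $s$ has $K\ge2$ actions, of which an unknown nonempty set $V_s$ is valid. The policy plays $\pi_s=\mathrm{softmax}(\theta_s)$, and we write $p_s=\pi_s(V_s)$. A prompt specifies a sequence of skills $s_1,\dots,s_H$, with repetitions allowed. The first error is the first invalid action, so $p_h=p_{s_h}$. After that error, the response may stop, or continue with skills chosen by any rule that depends on the text so far.

Let $D$ bound both the number of uses of any one skill and the number of invalid actions in a response. Responses have at most $H$ steps, so $D=H$ is always allowed. We center each $\theta_s$ to have coordinate sum zero. Let $\alpha$ be the smallest initial $p_s$, and let $R$ be the largest initial logit.

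The *chain* has one prompt, one correct response, and separate logits for each prefix. Logits at incorrect prefixes do not affect $L$, so we disregard them and take $n=H$ and $D=1$. The model of Chen et al. (2025) is the chain with $H=K=2$.

**GRPO and SPO.** Each iteration draws $G\ge2$ independent responses $\mathbf y_i$ from the current policy, obtains scores $r_i$, and performs

$$\theta\leftarrow\theta+\frac{\eta}{G}\sum_{i=1}^G A_i\nabla_\theta\log\pi_\theta(\mathbf y_i\mid\mathbf x_t),\qquad A_i=\frac{r_i-\mathrm{mean}(r)}{\mathrm{std}(r)}. \tag{1}$$

The standard deviation has divisor $G$, and $A_i=0$ if all scores agree. This is the on-policy update analyzed by Chen et al. (2025), with their factor $1/H$ absorbed into $\eta$. GRPO uses $r_i=\mathbf 1\{L_i=H\}$. SPO lets a judge score the incorrect responses.

**Remark 2.1.** The general convergence proofs use standardization only through $\sum_iA_i=0$ and $\sum_iA_i^2\le G$. They also apply to rank-based or unstandardized advantages with these two properties.

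## 3. Main Results

We first define the quality of a judge. We then give guarantees for softmax policies and for general policy classes, followed by lower bounds. All proofs are in Appendix C.

### 3.1. Weak judges

Define the expected advantage carried by the responses that survive $h$ steps:

$$f_h=\mathbb E_t\Big[\frac1G\sum_{i:\,L_i\ge h}A_i\Big],\qquad f_0=0 .$$

**Definition 3.1.** A judge has *edge* $\delta\in(0,1]$ if, at every iteration,

$$f_h\ge\delta\,S_h(1-S_h)\qquad\text{for } h=1,\dots,H. \tag{2}$$

It is *position-based* if the advantages are independent of the responses, given the past, the prompt and $(L_1,\dots,L_G)$.

The judge may know the policy, change over time, and score the group jointly. It may also be deterministic, so that repeated queries and majority votes do not help.

For $G=2$ we have $f_h=S_h(1-S_h)(2\,\mathrm{AUC}_h-1)$. Here $\mathrm{AUC}_h$ is the probability that a response with $L\ge h$ outranks one with $L<h$, counting ties as one half. Thus (2) says $\mathrm{AUC}_h\ge(1+\delta)/2$.

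Still for $G=2$, let $M(\ell,\ell')$ be the expected advantage of a response of progress $\ell$ paired with one of progress $\ell'$, averaged over their two orders. This kernel is antisymmetric, and

$$f_h=\sum_{\ell\ge h>\ell'}\mathbb P_t(L=\ell)\,\mathbb P_t(L=\ell')\,M(\ell,\ell'). \tag{3}$$

So the judge has edge $\delta$ whenever $M(\ell,\ell')\ge\delta$ for all $\ell>\ell'$.

For general $G$, every strictly increasing function of $L$ gives edge $1/\sqrt G$, however small its increments are. This remains true if the judge is consulted only on all-negative groups (Lemma C.2).

**Example 3.2.** Let $G=2$ and $p_1=p_2=\frac12$. Let $M(1,0)=1$, and let $M(\ell,\ell')=\delta$ for every other pair $\ell>\ell'$. By (3) and Lemma C.3, the valid logit at step 2 has expected change

$$\eta(f_2-p_2f_1)=\eta(2\delta-1)/16 .$$

This is negative for $\delta<\frac12$, although the judge beats chance on every pair.

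### 3.2. Theory for softmax policies

Set

$$Q_T=n\Big(K\log(1+GTe^{R})+\frac1\alpha\Big).$$

**Theorem 3.3.** *Run (1) in the skill model with a position-based judge of edge $\delta$.*

*(i) For every $\eta>0$ and $T\ge1$,*

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\frac{2KQ_T}{\delta}\Big(\frac1{\eta T}+2D\eta\Big).$$

*In particular, $\eta=(2DT)^{-1/2}$ gives average error at most $6KQ_T\,\delta^{-1}\sqrt{D/T}$.*

*(ii) If $K=2$ and $\eta\le\delta/(8D)$, then for every $T\ge1$,*

$$\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\frac{4Q_T}{\eta\delta}.$$

*(iii) On the binary chain, (ii) holds for every judge of edge $\delta$, position-based or not. From the uniform policy with $\eta=\delta/8$,*

$$\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\frac{64H}{\delta^2}\big(1+\log(1+GT)\big).$$

The bounds depend on the probability $\alpha$ of one valid step, while a full solution may have probability $\alpha^H$. They do not depend on the number of prompts, so they cover compositions never seen in training. The step size in (i) does not require knowing $\delta$.

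In the skill model, all valid actions lead to the same next skill. In the *branching model*, the next skill is an arbitrary function of the prompt and all previous actions. Here we use a stronger assumption on the judge.

**Theorem 3.4.** *Consider the branching model with $G=2$ and a position-based judge. Suppose that at each iteration $M(\ell,\ell')$ is nondecreasing in $\ell$ and $M(\ell+1,\ell)\ge\delta$. Then (1) with $\eta=T^{-2/3}$ satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t^2\le\Big(\frac{6KHQ_T}{\alpha\delta}+nKD\Big)T^{-1/3}.$$

### 3.3. Theory for general policy classes

We now drop the skill model. Each prompt has one correct response $\mathbf y^\star(\mathbf x)\in[K]^H$, and $L$ is the length of the common prefix with it. Let $\pi_1,\dots,\pi_N$, with $N\ge2$, be arbitrary autoregressive policies. For example, they could be all networks of a given architecture whose weights fit in $\log_2N$ bits.

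At each context $c$, the learner plays the mixture

$$\pi_w(\cdot\mid c)=\sum_jw_j\,\mu_j(\cdot\mid c),\qquad \mu_j=(1-\gamma)\pi_j+\gamma/K .$$

Starting from uniform $w$, it applies the SPO gradient multiplicatively:

$$w_j\leftarrow\frac{w_je^{\eta g_j}}{\sum_kw_ke^{\eta g_k}},\qquad g_j=\frac1G\sum_iA_i\,\partial_{w_j}\log\pi_w(\mathbf y_i\mid\mathbf x_t). \tag{4}$$

We measure the imperfection of policy $j$ by

$$\bar e_j=\frac1T\sum_{t<T}\mathbb E\sum_{h=1}^H\big(1-\pi_j(y^\star_h\mid\mathbf x_t,\mathbf y^\star_{<h})\big).$$

**Theorem 3.5.** *Suppose the judge has edge $\delta$. Suppose also that, given the past, the prompt, and each response up to and including its first error, the advantages are independent of the remaining text. Let $T\ge4HK\log N$, $\gamma=\sqrt{K\log N/(HT)}$ and $\eta=\gamma/K$. Then (4) satisfies*

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\frac{\sqrt G}{\delta}\Big(4\min_j\bar e_j+14\sqrt{\frac{HK\log N}{T}}\Big).$$

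This judge may prefer some kinds of mistake to others. If the class contains a perfect policy, error $\varepsilon$ takes $O(GHK\log N/(\delta\varepsilon)^2)$ iterations.

**Remark 3.6 (Technical novelty).** In both settings, the expected signal at step $h$ is $f_h-p_hf_{h-1}$. These terms can have either sign, but

$$\sum_{h=1}^H\frac{f_h-p_hf_{h-1}}{p_h}=f_H+\sum_{h=1}^H\frac{1-p_h}{p_h}f_h\ \ge\ \frac\delta2\,\mathrm{err}_t. \tag{5}$$

The left side is the total advantage of the correct actions at the error-free prefixes that *the learner* visits. Standard policy gradient analyses need the prefixes that the optimal policy visits, and pay a distribution mismatch coefficient to change measure. That coefficient can be exponential in $H$ here, and (5) avoids it.

**Remark 3.7 (An edge on average suffices).** Write $f_h=\delta_hS_h(1-S_h)$. The middle expression in (5) equals $\sum_h\omega_h\delta_h$, where $\omega_h=(S_{h-1}-S_h)(1-S_h)$ for $h<H$ and $\omega_H=S_{H-1}(1-S_H)$. These weights sum to at least $\mathrm{err}_t/2$. Theorems 3.3(ii), 3.3(iii) and 3.5 use the edge only through the expectation of (5) summed over $t$. They therefore hold as soon as

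$$\mathbb E\sum_{t<T}\sum_h\omega_h(\delta_h-\delta)\ge0 .$$

This allows a judge that is worse than chance on some prompts, depths and iterations.

### 3.4. Sharpness

**Theorem 3.8.** *Let $G=2$.*

*(i) Fix a position-based judge with a time-independent kernel $M$. Suppose $M(\ell,\ell')=-\kappa<0$ for some $\ell'<\ell<H$. There is a binary task with two skills, and an initialization with $\alpha=\kappa/24$, such that the following holds for every $\eta>0$. The accuracy of SPO tends to $0$ with probability at least $1-e^{-\kappa/(16\eta)}$, while the accuracy of GRPO tends to $1$ almost surely.*

*(ii) Consider the chain with $H\ge8$ and a uniformly random correct response. There is a judge of edge $\delta$ with the following property. Any algorithm that submits two responses per round, and sees their correctness and their ranking, produces no correct response in its first*

$$T\le\min\Big\{\frac{H\log K}{8\delta^2},\ \frac{K^{H/2}}2\Big\}$$

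*rounds with probability at least $\frac12$. Without a judge, it produces one within $T$ rounds with probability at most $2T/K^H$, for every $T$.*

On the binary chain, Theorem 3.3(iii) gives average accuracy $3/4$ after $O(H\delta^{-2}\log(H/\delta))$ comparisons. Part (ii) shows that this is optimal up to the logarithm whenever $H/\delta^2\le2^{H/2}$. Part (i) shows that giving the correct response the highest reward does not by itself protect learning.

**Corollary 3.9.** *Let $G=2$. Fix a position-based judge whose kernel $M$ is time-independent, satisfies $M(H,\ell)>0$ for $\ell<H$, and is nonzero off the diagonal. SPO with $\eta=(2DT)^{-1/2}$ has vanishing average error on every skill task of horizon $H$, from every initialization, if and only if $M(\ell,\ell')>0$ for all $\ell>\ell'$.*

*Proof.* Sufficiency follows from (3) and Theorem 3.3(i). For necessity, the proof of Theorem 3.8(i) shows that accuracy stays at most $1/64$ forever, with probability tending to one as $\eta\to0$. ∎

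## 4. Conclusion

Ranking wrong responses slightly better than chance turns an exponential search into polynomial-time learning. The judge need not locate errors precisely or produce a helpful update at every step. On binary chains, the sequence-level update of SPO is already as efficient as any algorithm, up to a logarithm. Two questions remain: whether non-monotone judges suffice when solution paths branch, and whether Theorem 3.5 has a computationally efficient counterpart for log-linear policies.

## A. Limitations

**The judge.** Except on the binary chain, we assume that text after the first error does not influence the score. This excludes, for example, dividing progress by a length that the policy controls. For the softmax update with $K\ge3$, we also exclude preferences among actions.

**The policy.** Theorems 3.3 and 3.4 allow skills to be shared, but not to interfere through overlapping features. Some restriction is needed: He et al. (2026) show that such interference can permanently lose solvable prompts even at $H=1$. Theorem 3.5 allows arbitrary policies, but it changes the optimizer and takes time linear in $N$.

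**The guarantee.** We bound cumulative error and make no claim about the last iterate. Optimality is proved only for the binary chain with $G=2$. Responses cannot recover from an error, and we do not analyze KL penalties or off-policy reuse.

## B. Further Related Works

**Partial credit and imperfect rewards.** Fu et al. (2026) prove an exponential signal-to-noise gain from partial credit. Samanta et al. (2026) analyze credit assignment with resets. Shang et al. (2026) classify reward errors by their effect on policy gradient. For $G=2$, SPO follows the win rate against a frozen copy of the policy, as in the self-play method of Swamy et al. (2024).

**Techniques.** The left side of (5) is a policy advantage in the sense of Kakade & Langford (2002). Agarwal et al. (2021) develop the mismatch-based theory, and Li et al. (2021) show that softmax policy gradient can take exponential time in general. The term "edge" comes from boosting (Freund & Schapire, 1997). Update (4) is exponentiated gradient (Kivinen & Warmuth, 1997), and its variance bound follows the EXP4 analysis (Auer et al., 2002). Theorem 3.8(ii) is a standard change-of-measure argument. Our new ingredients are Lemma C.1 and the potential in Lemma C.4.

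## C. Missing Proofs

### C.1. Notation

For a skill with $p_s<1$, let $v_s^+$ and $v_s^-$ be $\pi_s$ conditioned on the valid and the invalid actions. Let $o_s=(1-p_s)/p_s$, and let $\nu_s\le D$ be the expected number of uses of $s$ in one response under $\mathbb P_t$. Update (1) changes $\theta_s$ by

$$\Delta_s=\frac\eta G\sum_iA_iX_s(\mathbf y_i),\qquad X_s(\mathbf y)=\sum_{\text{steps } h \text{ using } s}(e_{a_h}-\pi_s).$$

We have $|A_i|\le\sqrt G$ and $\sum_i|A_i|\le G$. The coordinates of $\Delta_s$ therefore have magnitude at most $\eta D$. They sum to zero, so the logits stay centered. We often use $e^x\le1+x+x^2$ for $|x|\le1$.

### C.2. Technical lemmas

The first lemma is the cancellation. Its case $\lambda=1$ is (5).

**Lemma C.1.** *Under (2), for any $\lambda>0$ and $\lambda_1,\dots,\lambda_H\in[\lambda,1]$,*

$$\sum_{h=1}^H\Big(1+\lambda_h\frac{1-p_h}{p_h}\Big)(f_h-p_hf_{h-1})\ge\frac{\lambda\delta}2\,\mathrm{err}_t .$$

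*Proof.* The coefficient of $-f_{h-1}$ in term $h$ is $p_h+\lambda_h(1-p_h)\le1$, and all $f_h$ are nonnegative. So term $h$ is at least $f_h-f_{h-1}+\lambda\frac{1-p_h}{p_h}f_h$.

Put $F_h=1-S_h$ and note that $\frac{1-p_h}{p_h}S_h=F_h-F_{h-1}$. Summing and applying (2) gives the lower bound

$$f_H+\lambda\sum_h\frac{1-p_h}{p_h}f_h\ \ge\ \lambda\delta\Big[F_H(1-F_H)+\sum_h(F_h-F_{h-1})F_h\Big].$$

Since $(F_h-F_{h-1})F_h\ge(F_h^2-F_{h-1}^2)/2$, the bracket is at least $F_H-F_H^2/2\ge F_H/2$. ∎

**Lemma C.2.** *Suppose that $L_i>L_j$ implies $r_i\ge r_j$, and that the scores are not all equal unless the $L_i$ are. Then the judge has edge $1/\sqrt G$.*

*Proof.* Fix $h$, and let $I=\{i:L_i\ge h\}$ have size $k$. If $k\in\{0,G\}$, then $\sum_{i\in I}A_i=0$. Otherwise choose $c$ with $r_i\ge c\ge r_j$ for all $i\in I$ and $j\notin I$. Then

$$\sum_{i\in I}(r_i-\mathrm{mean}(r))=\frac1G\sum_{i\in I,\,j\notin I}(r_i-r_j)\ge\frac{\min(k,G-k)}G\sum_{i=1}^G|r_i-c| .$$

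Also $0<\mathrm{std}(r)\le G^{-1/2}\sum_i|r_i-c|$. Hence, in all cases,

$$\frac1G\sum_{i\in I}A_i\ge\frac{\min(k,G-k)}{G^{3/2}}\ge\frac{k(G-k)}{G^{3/2}(G-1)} .$$

Finally, $\mathbb E_t[k(G-k)]=G(G-1)S_h(1-S_h)$. ∎

The next lemma describes the softmax update.

**Lemma C.3.**

*(i) Consider the skill model with a position-based judge, or the binary chain with any judge. If $p_s<1$, then*

$$\mathbb E_t\Delta_s=\eta\sum_{h:\,s_h=s}(f_h-p_hf_{h-1})(v_s^+-v_s^-).$$

*The next two statements hold for any judge, including in the branching model.*

*(ii) For every $u\in\mathbb R^K$, $\ \mathbb E_t\langle u,\Delta_s\rangle^2\le\eta^2\nu_s\mathrm{Var}_{a\sim\pi_s}(u_a)$.*

*(iii) Let $\Phi=\sum_s\sum_{a\in V_s}\theta_{s,a}$ and $\eta\le1/(2D)$. For every stopping time $\sigma\le T$,*

$$\mathbb E[\Phi_\sigma-\Phi_0]\le nK\log(1+GTe^R).$$

*Proof.* (i) Condition on $(L_1,\dots,L_G)$, which makes the advantages independent of the responses. The action at step $h$ of response $i$ has law $v^+_{s_h}$ if $h\le L_i$, and law $v^-_{s_h}$ if $h=L_i+1$. Later actions are drawn from the policy given the preceding text, so their score vectors have mean zero.

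We have $v_s^+-\pi_s=(1-p_s)(v_s^+-v_s^-)$ and $v_s^--\pi_s=-p_s(v_s^+-v_s^-)$. Step $h$ therefore contributes $\eta(v_s^+-v_s^-)$ times

$$(1-p_h)f_h-p_h(f_{h-1}-f_h)=f_h-p_hf_{h-1}.$$

On the binary chain, $L_i$ determines $X_s(\mathbf y_i)$, so the calculation needs no independence.

(ii) By Cauchy–Schwarz, $\langle u,\Delta_s\rangle^2\le\frac{\eta^2}G\sum_i\langle u,X_s(\mathbf y_i)\rangle^2$. Whether a step uses $s$ is decided before its action is drawn. Thus $\langle u,X_s\rangle$ is a sum of martingale differences, with second moment $\nu_s\mathrm{Var}_{\pi_s}(u)$.

(iii) Fix $s$ and $a$. We have $\mathbb E_t|X_{s,a}|\le2D\pi_s(a)$, so $\mathbb E_t|\Delta_{s,a}|\le\sqrt G\,\pi_s(a)$. Since $|\Delta_{s,a}|\le\frac12$,

$$\mathbb E_te^{-\theta_{s,a}-\Delta_{s,a}}\le e^{-\theta_{s,a}}\Big(1+\tfrac32\sqrt G\,\pi_s(a)\Big)\le e^{-\theta_{s,a}}+G .$$

The last step uses $e^{-\theta_{s,a}}\pi_s(a)=1/\sum_{a'}e^{\theta_{s,a'}}\le1/K$, which holds because the logits are centered. Optional stopping and Jensen's inequality give

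$$\mathbb E[\theta_{s,a}^{(0)}-\theta_{s,a}^{(\sigma)}]\le\log(1+GTe^R).$$

Sum over the invalid actions, whose logits add up to $-\Phi$. ∎

The last lemma constructs a potential whose derivative produces the weights of Lemma C.1:

$$\Psi=\Phi-\frac12\sum_so_s .$$

**Lemma C.4.** *In the setting of Lemma C.3(i), suppose the judge has edge $\delta$ and $\eta\le1/(2D)$. Let $\Gamma\ge\max_s1/p_s$ at iteration $t$. If $K=2$, one may instead take $\Gamma=4$. Then*

$$\mathbb E_t[\Psi_{t+1}-\Psi_t]\ge\Big(\frac{\eta\delta}K-\frac{\eta^2\Gamma D}2\Big)\mathrm{err}_t .$$

*Proof.* Skills with $p_s=1$ contribute nothing to $\Psi$. Fix any other skill, and let $\mathbf E$ average over independent $a\sim v_s^+$ and $a'\sim v_s^-$. By Jensen's inequality, the new value of $o_s$ satisfies

$$o_s\frac{\mathbf Ee^{\Delta_{s,a'}}}{\mathbf Ee^{\Delta_{s,a}}}\le o_s\,\mathbf Ee^{\Delta_{s,a'}-\Delta_{s,a}}\le o_s\Big(1-\langle v_s^+-v_s^-,\Delta_s\rangle+\mathbf E(\Delta_{s,a'}-\Delta_{s,a})^2\Big).$$

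*First-order terms.* By Lemma C.3(i), the terms linear in $\Delta$ contribute

$$\eta\sum_h\Big(1+\lambda_h\frac{1-p_h}{p_h}\Big)(f_h-p_hf_{h-1}),\qquad \lambda_h=\tfrac12\|v^+_{s_h}-v^-_{s_h}\|_2^2,$$

to the expected change in $\Psi$. A step with $p_h=1$ has $f_h=f_{h-1}$, and we include its zero term with $\lambda_h=1$. The distributions $v^+$ and $v^-$ have disjoint supports within $K$ actions, so $\lambda_h\in[2/K,1]$. By Lemma C.1, the sum is at least $\eta\delta\,\mathrm{err}_t/K$. For $K=2$ it is exactly $\eta$ times the left side of (5).

*Second-order terms.* Apply Lemma C.3(ii) with $u=e_{a'}-e_a$. In general $\mathrm{Var}_{\pi_s}(u)\le1$, and for $K=2$ it equals $4p_s(1-p_s)$. In either case $o_s\mathrm{Var}_{\pi_s}(u)\le\Gamma(1-p_s)$. The second-order terms therefore cost at most $\frac12\eta^2\Gamma\sum_s\nu_s(1-p_s)$. This last sum is the expected number of invalid actions in a response, which is at most $D\,\mathrm{err}_t$. ∎

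### C.3. Proof of Theorem 3.3

Suppose $\eta\le1/(2D)$. Let $\sigma\le T$ be a stopping time before which $\mathbb E_t[\Psi_{t+1}-\Psi_t]\ge\frac{\eta\delta}{2K}\mathrm{err}_t$. Sum this inequality over $t<\sigma$. Lemma C.3(iii) and $o_s^{(0)}\le1/\alpha$ give

$$\frac{\eta\delta}{2K}\,\mathbb E\sum_{t<\sigma}\mathrm{err}_t+\frac12\,\mathbb E\sum_so_s^{(\sigma)}\le Q_T. \tag{6}$$

To show (i), we may assume $\eta\le\delta/(2KD)$, since otherwise the claimed bound exceeds one. Put $\Gamma=\delta/(KD\eta)\ge2$, and let $\tau$ be the first time that some $p_s<1/\Gamma$. By Lemma C.4, (6) holds with $\sigma=\min(\tau,T)$.

On the event $\tau<T$, some $o_s^{(\sigma)}$ exceeds $\Gamma-1\ge\Gamma/2$. Hence $\mathbb P(\tau<T)\le4Q_T/\Gamma$, and

$$\frac1T\sum_{t<T}\mathbb E\,\mathrm{err}_t\le\frac1T\,\mathbb E\sum_{t<\sigma}\mathrm{err}_t+\mathbb P(\tau<T)\le\frac{2KQ_T}{\eta\delta T}+\frac{4KD\eta Q_T}\delta .$$

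To show (ii), take $\Gamma=4$ in Lemma C.4. For $\eta\le\delta/(8D)$, the drift is at least $\eta\delta\,\mathrm{err}_t/4$ at every iteration. So (6) holds with $\sigma=T$.

To show (iii), recall that Lemma C.4 holds for any judge of edge $\delta$ on the binary chain. From the uniform policy we have $n=H$, $D=1$, $R=0$ and $\alpha=\frac12$. Thus $Q_T=2H(1+\log(1+GT))$. ∎

### C.4. Proof of Theorem 3.4

We may assume $\eta\le1/(2D)$, since otherwise $nKDT^{-1/3}\ge1$.

*Expected update.* Let $m(\ell)=\mathbb E_tM(\ell,L')$, where $L'$ is the progress of an independent response. The expected update is $\eta\,\mathbb E_t[m(L)\nabla\log\pi_\theta(\mathbf y)]$. The function $m$ is nondecreasing, and $m(h)-m(h-1)\ge\delta\,\mathbb P_t(L=h-1)$. Steps after the first error contribute zero.

Consider an error-free prefix $c$ of length $h-1$ whose next skill is $s$. Put $q_c(a)=\mathbb E_t[m(L)\mid c,a]$ and $\bar q_c=\sum_a\pi_s(a)q_c(a)$. This prefix contributes $\eta\,\mathbb P_t(c)\,\pi_s(a)(q_c(a)-\bar q_c)$ to $\mathbb E_t\Delta_{s,a}$. Invalid actions have $q_c=m(h-1)$, and valid actions have $q_c\ge m(h)$. Hence

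$$u_c:=\bar q_c-m(h-1)\ge p_s\,\delta\,\mathbb P_t(L=h-1)\ge0 .$$

Let $U_s$ be the sum of $\mathbb P_t(c)u_c$ over error-free prefixes with next skill $s$. For valid $a$ and invalid $a'$,

$$\mathbb E_t\Delta_{s,a'}=-\eta\,\pi_s(a')U_s,\qquad \mathbb E_t\Delta_{s,a}\ge-\eta\,\pi_s(a)U_s. \tag{7}$$

*Valid actions keep their mass.* Let $a_s$ be the most likely valid action at initialization, so that $\pi_s^{(0)}(a_s)\ge\alpha/K$. For each invalid $a'$, put

$$x=\theta_{s,a'}-\theta_{s,a_s},\qquad \bar x=\max(x^{(0)},0),\qquad \varphi=\max(x-\bar x,0)^2 .$$

By (7), $x$ has nonpositive drift whenever $x\ge0$. The derivative of $\varphi$ in $x$ is nonnegative, 2-Lipschitz, and zero for $x\le0$. By Lemma C.3(ii), $\varphi$ therefore grows by at most $\eta^2D$ per iteration in expectation.

Let $\tau$ be the first time that some $x$ exceeds $\bar x+1$. Summing $\varphi$ over all pairs $(s,a')$ and stopping at $\min(\tau,T)$ gives $\mathbb P(\tau<T)\le nKD\eta^2T$. Before $\tau$,

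$$\frac1{p_s}\le1+e\sum_{a'\notin V_s}\Big(1+\frac{\pi_s^{(0)}(a')}{\pi_s^{(0)}(a_s)}\Big)\le\frac{6K}\alpha .$$

*Progress.* By (7) and Cauchy–Schwarz, before $\tau$ we have

$$\mathbb E_t[\Phi_{t+1}-\Phi_t]=\eta\sum_s(1-p_s)U_s\ge\frac{\eta\alpha\delta}{6K}\sum_{h=1}^H\mathbb P_t(L=h-1)^2\ge\frac{\eta\alpha\delta}{6KH}\,\mathrm{err}_t^2 .$$

Lemma C.3(iii) now bounds the average of $\mathbb E\,\mathrm{err}_t^2$ by $6KHQ_T/(\eta\alpha\delta T)+nKD\eta^2T$. Substitute $\eta=T^{-2/3}$. ∎

### C.5. Proof of Theorem 3.5

For a response with contexts $c_h$ and actions $a_h$, define

$$\xi_{jh}=\frac{\mu_j(a_h\mid c_h)}{\pi_w(a_h\mid c_h)}-1,\qquad X_j=\sum_{h=1}^H\xi_{jh},\qquad Y_h=\sum_{k\le h}\frac1{\pi_w(a_k\mid c_k)} .$$

Since $\sum_iA_i=0$, we have $g_j=\frac1G\sum_iA_iX_j(\mathbf y_i)$. Also $\sum_jw_jg_j=0$. Each $\xi_{jh}$ has conditional mean zero given $c_h$, and $|\xi_{jh}|\le1/\pi_w(a_h\mid c_h)\le K/\gamma=1/\eta$. The assumption on $T$ gives $\gamma H\le\frac12$.

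*Gain of a good policy.* Steps after the first error contribute zero to $\mathbb E_tg_j$, by the assumption on the judge. At the correct prefix of length $h-1$, write $\mu_j=e_{y_h^\star}+\zeta$. Then

$$\|\zeta\|_1\le2\big(1-\pi_j(y_h^\star\mid\mathbf x_t,\mathbf y^\star_{<h})+\gamma\big).$$

The part $\mathbf 1\{a_h=y_h^\star\}/p_h-1$ of $\xi_{jh}$ contributes $f_h/p_h-f_{h-1}$. The part $\zeta(a_h)/\pi_w(a_h\mid c_h)$ contributes at most $\sqrt G\,\|\zeta\|_1$ in absolute value, since $|A_i|\le\sqrt G$. Summing over $h$ and $t$ and using (5),

$$\sum_{t<T}\mathbb E\,g_j^{(t)}\ge\frac\delta2\sum_{t<T}\mathbb E\,\mathrm{err}_t-2\sqrt G\,T(\bar e_j+\gamma H). \tag{8}$$

*Growth of the normalizer.* Let $Z_t=\sum_jw_je^{\eta g_j}$. For all real $x$ we have $e^x\le1+x+2(\cosh x-1)$. Moreover $g_j^2\le\frac1G\sum_iX_j(\mathbf y_i)^2$, and $u\mapsto\cosh\sqrt u$ is increasing and convex. Therefore

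$$\mathbb E_t\log Z_t\le\sum_jw_j\,\mathbb E_t\big[e^{\eta X_j}+e^{-\eta X_j}-2\big].$$

Let $\chi_{jh}=\mathbb E_t[\xi_{jh}^2\mid c_h]$. For either sign, $\mathbb E_t[e^{\pm\eta\xi_{jh}}\mid c_h]\le1+\eta^2\chi_{jh}$. Since $|\sum_{k<h}\xi_{jk}|\le Y_{h-1}$, telescoping over $h$ gives

$$\mathbb E_te^{\pm\eta X_j}-1\le\eta^2\sum_h\mathbb E_t\big[e^{\eta Y_{h-1}}\chi_{jh}\big].$$

The factor $e^{\eta Y_{h-1}}$ does not depend on $j$, and

$$\sum_jw_j\chi_{jh}\le\sum_a\frac{\sum_jw_j\mu_j(a\mid c_h)^2}{\pi_w(a\mid c_h)}\le K .$$

Using $e^x\le1+2x$ on $[0,1]$, we get $\mathbb E_te^{\eta Y_{h-1}}\le(1+2\eta K)^H\le e^{2\gamma H}\le e$. Hence $\mathbb E_t\log Z_t\le2e\,\eta^2KH\le6\eta\gamma H$.

*Conclusion.* We have $0\ge\log w_j^{(T)}=-\log N+\eta\sum_tg_j^{(t)}-\sum_t\log Z_t$. So

$$\sum_{t<T}\mathbb E\,g_j^{(t)}\le\frac{K\log N}\gamma+6\gamma HT=7\gamma HT .$$

With (8), the average error is at most $\frac2\delta\big(2\sqrt G\,\bar e_j+(2\sqrt G+7)\gamma H\big)$. Finally, $2\sqrt G+7\le7\sqrt G$ and $\gamma H=\sqrt{HK\log N/T}$. ∎

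### C.6. Proof of Theorem 3.8

To show (i), use one prompt. Place a skill with one valid action at positions $\ell'+1$ and $\ell+1$. At every other position, place a skill whose actions are both valid. Responses stop at the first error.

Let $p$ be the first skill's probability of a valid action, with initial value $\kappa/24$, and let $z=\log\frac p{1-p}$. The update is $\Delta z=\eta A_1(X_1-X_2)$, where $X_i$ is given by the following table.

| Progress | Probability | $X$ |
|---|---|---|
| $\ell'$ | $1-p$ | $-p$ |
| $\ell$ | $p(1-p)$ | $1-2p$ |
| $H$ | $p^2$ | $2-2p$ |

In particular $|\Delta z|\le2\eta$. A group contains a correct response with probability at most $2p^2$, and $\Delta z\ne0$ with probability at most $2p$. So, for $p\le\kappa/8\le1/8$,

$$\mathbb E_t\Delta z\le\eta\big(-2\kappa p(1-p)^3+4p^2\big)\le-\tfrac34\eta\kappa p,\qquad \mathbb E_t(\Delta z)^2\le8\eta^2p .$$

Put $\beta=\kappa/(16\eta)$. Then $|\beta\Delta z|\le1$, and $\mathbb E_te^{\beta\Delta z}\le1-\kappa^2p/64$.

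Let $\tau$ be the first time that $p>\kappa/8$. The process $e^{\beta z_t}$ stopped at $\tau$ is a nonnegative supermartingale. Reaching $\tau$ requires the odds to triple, so $\mathbb P(\tau<\infty)\le3^{-\beta}\le e^{-\beta}$. The same drift bound shows that $\sum_{t<\tau}p^{(t)}e^{\beta z_t}$ has finite expectation. On the event $\tau=\infty$, its terms tend to zero almost surely. Hence $z_t\to-\infty$, and the accuracy $p^2$ tends to zero.

Under GRPO, $z$ never decreases. It increases by at least $\eta$ with probability $2p^2(1-p^2)$, which is bounded below on bounded ranges of $z$. Thus $z_t\to\infty$ almost surely.

To show (ii), let the judge always prefer a correct response to an incorrect one. Between incorrect responses of different progress, it prefers the one with more progress with probability $(1+\delta)/2$. Otherwise it tosses a fair coin. By (3), it has edge $\delta$.

Let $E$ be the event that a correct response is submitted within $T$ rounds. Let $P$ be the experiment in which the verifier always reports "incorrect" and the noisy rule is applied to every pair. It agrees with the real experiment until a correct response is submitted, so $E$ has the same probability in both.

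Let $P_0$ be the same experiment with every ranking replaced by a fair coin. Under $P_0$, the submissions are independent of the correct response, so $P_0(E)\le2T/K^H$. This also proves the claim about learning without a judge.

Each ranking adds at most $\mathrm{kl}(\frac{1+\delta}2\,\|\,\frac12)\le\delta^2$ to $\mathrm{KL}(P\|P_0)$. By data processing,

$$P(E)\log\frac{K^H}{2T}\le T\delta^2+\log2 .$$

For the stated range of $T$, the logarithm on the left is at least $\frac H2\log K$. Therefore $P(E)\le\frac14+\frac2H\le\frac12$. ∎
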